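# Dynamic Clustering of Line-Sets and Flats without Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

In flat-sets clustering we are given $n$ sets, each holding $m$ affine subspaces (flats) of dimension at most $j$ in $\mathbb R^d$. We seek $k$ points that minimize the sum of distances from the sets to their nearest centers. Line-sets clustering is the case $j=1$. Exchanging points and flats gives projective clustering of sets, and for $m=1$ classic projective clustering.

The standard route to fast updates is a small coreset, and these problems have none, even for pairs of lines in the plane. We prove that a $(1+\varepsilon)$-approximate solution can nevertheless be maintained under insertions and deletions in $O(dn^\delta)$ expected amortized time, for every fixed $j,k,m,\varepsilon$ and $\delta>0$. The coordinates are arbitrary reals, the dimension is not fixed, and distances may be replaced by their powers or by M-estimators. The main tools are a dynamic structure for finding badly served sets, and a dimension-free theorem for merging solutions.

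## 1 Introduction

In $k$-mean clustering one looks for $k$ centers that minimize the sum of squared distances to $n$ given points. The problem has been generalized in three directions. An input point may be replaced by a finite set of alternatives [2] or by a line [3], and a center may be replaced by an affine subspace [10].

Lotan, Sanches Shayda and Feldman [1] combined the first two directions into *line-sets clustering*. One of their aims was an approximation scheme for data that changes by insertions and deletions. They also proposed two further problems for future work. This paper gives such a scheme for both problems, one of which contains line-sets.

**Clustering of sets.** A *$j$-flat* is an affine subspace of $\mathbb R^d$ of dimension at most $j$. The input is a family $\mathcal S$ of sets, each listing $m$ *elements*. A *solution* is a $k$-tuple $C$ of *centers*. There are two cases.

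- **(F) Flat-sets clustering.** Elements are $j$-flats and centers are points.
- **(P) Projective clustering of sets.** Elements are points and centers are $j$-flats.

In both cases the goal is to minimize

$$\operatorname{cost}(C)=\sum_{X\in\mathcal S}\tilde D(X,C),\qquad \tilde D(X,C)=\operatorname{lip}(\operatorname{dist}(X,C)),\qquad \operatorname{dist}(X,C)=\min_{e\in X,\ c\in C}\operatorname{dist}(e,c).$$

Here $\operatorname{dist}(e,c)$ is the Euclidean distance, and lip is a loss such as $x$ or $x^2$; see Definition 2.1.

### 1.1 Motivation

**Missing data.** A record with $j$ unknown continuous entries and one unknown discrete entry is a set of $j$-flats. Correcting or withdrawing a record is an update.

**Computer vision.** A feature with several possible matches in an image is a set of lines [1]. A moving camera keeps adding such sets and discarding old ones.

**Subspace clustering.** Case (P) with $m=1$ maintains $k$ subspaces that fit a changing point set.

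### 1.2 Generalizations and computation models

The family $\mathcal S$ starts empty and undergoes at most $n$ insertions, interleaved with deletions. Longer sequences are handled by periodic rebuilding. The updates are independent of the algorithm's random choices (an oblivious adversary). Queries may depend on earlier answers.

We use a real RAM that can draw a uniform random number, evaluate lip, and find the roots of a constant-degree polynomial in constant time. The numbers $j,k,m,\delta$ and the exponent $r$ of the loss are constants. So is $\varepsilon$, unless the dependence on it is displayed. The dimension $d$ is never a constant.

### 1.3 Related work

An $\varepsilon$-coreset is a weighted subfamily that preserves the cost of every solution up to $1\pm\varepsilon$. Small coresets give dynamic algorithms by a general reduction [5]. They are known for point-sets [2], single lines [3] and axis-parallel flats [4].

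Har-Peled [6] showed that coresets do not exist for covering points by two slabs in $\mathbb R^3$. Later coresets for general projective clustering assume integer coordinates and grow with the bit length [7, 8, 9]. For real inputs, the static scheme of [10] takes polynomial time with an exponent depending on $j,k,\varepsilon$. Static schemes for axis-parallel flats appear in [11, 12].

Theorem 4.1 of [1] asserts coresets of size $O(\log^2 n)$ for all line-sets. An exponentially spaced example, in the spirit of [6], shows that this statement is incorrect.

**Proposition 1.1.** *Let $k=1$, and let $\operatorname{lip}(x)$ be $x$ or $x^2$. For every $n$ there are $n$ pairs of lines in the plane such that every $\frac12$-coreset contains all of them. Moreover, the costs of a subfamily, known up to $1\pm\frac12$, determine that subfamily.*

Thus the dynamic guarantees of [1] need a different foundation, and any summary that answers all cost queries needs $n$ bits. To our knowledge, no approximation scheme with sublinear update time was known on real inputs for line-sets, or for projective clustering with $j,k\ge2$.

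Several ingredients below have earlier sources.

- The greedy pivots follow [13, 7], and the nested binary search resembles the one for Tarski fixed points [14].
- Insertions use the logarithmic method [15]. The estimator is a variant of priority sampling [16].
- Algorithm 3 collects violators as Clarkson's algorithm does [17]. Its merging step is analogous to projecting a majority vote in proper learning [21].
- Lemma B.2 follows the dimension reductions of [19, 20].
- Lemma C.1 is a form of Pór's universality theorem [18]. We prove it because we need to know where its basis vanishes.

### 1.4 Main contributions

The following hold for both (F) and (P).

(i) A $(1+\varepsilon)$-approximate solution with exactly $k$ centers can be maintained in $O(dn^\delta)$ expected amortized time per update; see Theorem 4.5.

(ii) The same structure approximates the cost of any given solution in $O(d\varepsilon^{-4}\log^{mk+4}n)$ time; see Theorem 4.3.

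**Dependencies on input parameters.** No bound depends on the spread, the angles or the bit length of the input. The constant in (i) comes from Ramsey's theorem and is very large. In particular, it is not polynomial in $1/\varepsilon$. The result is theoretical, and we report no experiments.

### 1.5 Novel technique: from colored pivots to merged solutions

**Pivots.** If a center is close to $j+2$ greedily chosen elements, it is close to every element ranked below them.

**Colors.** A solution colors each set by the element–center pair that serves it. A binary search on this coloring covers the input by a constant number of precomputed subfamilies. Each is much smaller than the input or has gained a pivot. This lets us list the badly served sets.

**Kernels.** We solve a small sample, add its badly served sets, and repeat. This gives solutions such that each input set is neglected by at most one of them. Averaging them is useless, since the objective is not convex. Instead we show that some of them have a *kernel*: one solution that serves every possible set about as well as almost all of them do.

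## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $M=mk$ and $\alpha=2^{j+3}$. All proofs are in the appendices.

**Definition 2.1** (Loss). Fix $r>0$. A *loss* is a non-decreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(zx)\le z^r\ell(x)$ for all $z\ge1$ and $x\ge0$. We assume that lip is a loss.

**Definition 2.2** (Greedy sequence). Suppose that every sequence $\sigma$ of at most $j+1$ elements has a real-valued *key* function $\kappa_\sigma$ on the elements. A sequence $e_1,\dots,e_t$ with $t\le j+3$ is *greedy* if

$$\kappa_{(e_1,\dots,e_{i-1})}(e_{i'})\le\kappa_{(e_1,\dots,e_{i-1})}(e_i)\qquad\text{for all } i<i'\le t.$$

**Lemma 2.3** (Pivots). *There are keys, computable in $O(d)$ time, such that every greedy sequence $e_1,\dots,e_{j+3}$ and every center $c$ satisfy*

$$\operatorname{dist}(e_{j+3},c)\le\alpha\max_{i\le j+2}\operatorname{dist}(e_i,c).$$

Small instances will be solved by exhaustive search.

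**Lemma 2.4** (Candidates). *For every $\eta>0$ there is a constant $c_0$ such that, given $\nu$ elements, one can list $O(\nu^{c_0})$ centers in $O(d\nu^{c_0})$ time with the following property. For every center $c$, some listed $c'$ satisfies $\operatorname{dist}(e,c')\le(1+\eta)\operatorname{dist}(e,c)$ for all the given elements $e$.*

## 3 Farthest Sets

### 3.1 Colored pivots

Identify each *color* $i\in[M]$ with a pair $(a,a')\in[m]\times[k]$. Let $e_i(X)$ be the $a$th element of $X$, and let $c_i$ be the $a'$th center of $C$. To *probe* $X$ is to compute $\operatorname{dist}(X,C)$ and a color $i=\chi(X)$ for which $\operatorname{dist}(e_i(X),c_i)$ attains it. A set is *live* until it is deleted.

The structure is a tree with a parameter $b$, which is a power of two. A node stores a family $\mathcal F$ and pivot sequences $\sigma_1,\dots,\sigma_M$, all empty at the root. The invariant is

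$$\sigma_i\text{ followed by }e_i(X)\text{ is greedy, for all }X\in\mathcal F\text{ and }i\in[M].\tag{1}$$

A node is a leaf if $|\mathcal F|\le1$ when it is built, or if some $\sigma_i$ has length $j+2$.

Otherwise, for each color $i$, sort $\mathcal F$ by increasing $\kappa_{\sigma_i}(e_i(X))$ and cut it into $b$ consecutive blocks of size at most $\lceil|\mathcal F|/b\rceil$. The block numbers $\operatorname{blk}_i(X)$ place $X$ in a cell of the grid $[b]^M$.

Draw a fresh random permutation of $\mathcal F$, and call the first live set of each cell its *leader*. For every dyadic box of the grid, keep its live sets in a list ordered by the permutation. The node has two kinds of children.

- For each color and each block, a *block child* stores that block, with the same pivots.
- For each leader $Y$ and color $i$, a *pivot child* stores the live sets $X\in\mathcal F$ with $\operatorname{blk}_i(X)<\operatorname{blk}_i(Y)$, with $e_i(Y)$ appended to $\sigma_i$.

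Both kinds satisfy (1). Empty children are omitted. A deleted set is removed from all nodes. Wherever it was a leader, its pivot children are discarded and those of its successor are built.

**Overview of Algorithm 1.** A probed leader $Y$ of color $i$ *covers* $X$ if $\operatorname{blk}_i(X)\le\operatorname{blk}_i(Y)$. The algorithm covers all live sets of a node with few probes, and continues in at most $2M$ children.

> **Algorithm 1:** FAR$(C)$
>
> 1. Visit the root. At a visited leaf with only one live set, probe that set. At a visited internal node, run Lines 2–4.
> 2. Probe leaders until every live set of the node is covered; see Lemma D.1.
> 3. For each color $i$ seen in Line 2, let $Y_i$ be a probed leader of that color with the largest $\operatorname{blk}_i$.
> 4. Visit the pivot child of $(Y_i,i)$ and the block child of color $i$ containing $Y_i$.
> 5. **Return** the probed set that is farthest from $C$, if any.

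**Lemma 3.1.** *For every $\delta>0$ there is a choice of $b$ such that the tree of $\nu\le n$ sets is built and maintained under deletions in total expected time $O(d\nu n^\delta)$. If a live set exists, FAR$(C)$ takes $O(d\log^Mn)$ time and returns a live $Y$ with $\operatorname{dist}(X,C)\le\alpha\operatorname{dist}(Y,C)$ for all live $X$.*

### 3.2 Reporting

**Corollary 3.2.** *A family $\mathcal R$ can be maintained under insertions and deletions in $O(dn^\delta)$ expected amortized time so that*

$$\mathrm{REPORT}(\mathcal R,C,\tau)=\{X\in\mathcal R:\tilde D(X,C)>\tau\}$$

*is computed in $O(d(1+\nu)\log^{M+1}n)$ time. Here $\nu$ is the number of $X\in\mathcal R$ with $\tilde D(X,C)>\tau/\alpha^r$.*

## 4 From Farthest Sets to Clustering

Give each inserted set $X$ an independent uniform number $u_X\in(0,1)$, and put $\mathcal R(p)=\{X\in\mathcal S:u_X<p\}$. We maintain $\mathcal R(p)$ by Corollary 3.2 for every power of two $p$ between $p_0=2^{-\lceil\log_2n\rceil}$ and $1$. This is the entire data structure.

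Let $\eta=\varepsilon/20$. For $y\in[0,\infty)^{\mathcal S}$, let $Z(y)$ count the pairs $(X,i)$ with $i\in\{0,1,2,\dots\}$ and $u_X+i<y_X$. Its expectation is $\|y\|_1$.

**Lemma 4.1** (Sampling). *There is an integer $K=O(\varepsilon^{-4}\log^2n)$ such that the following holds with probability at least $1-1/n$. At all times, for every solution $C$ and loss $\ell$, the vector $y_X=\ell(\operatorname{dist}(X,C))$ satisfies*

$$\big|Z(y)-\|y\|_1\big|\le\eta(\|y\|_1+K).\tag{2}$$

For $\theta\ge0$ and $\mathcal W\subseteq\mathcal S$, define

$$z_X(C,\theta)=\big|\{i\ge0:\tilde D(X,C)>\theta(u_X+i)\}\big|,\qquad Z_{\mathcal W}(C,\theta)=\sum_{X\in\mathcal W}z_X(C,\theta).$$

Let $\Theta(\mathcal W,C)$ be the least $\theta\ge0$ with $Z_{\mathcal W}(C,\theta)\le K$. For nonempty $\mathcal W$ it is the $(K+1)$st largest of the ratios $\tilde D(X,C)/(u_X+i)$, so it can be computed with a heap.

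**Lemma 4.2** (Extension). *Assume (2). Let $p\le p'$ be maintained rates, and suppose $Z_{\mathcal R(p)}(C,\theta)\le2K$. Then $\mathrm{REPORT}(\mathcal R(p'),C,\theta p)$ contains every $X\in\mathcal R(p')\setminus\mathcal R(p)$ with $z_X(C,\theta)>0$. It has size $O(Kp'/p)$ and takes $O(dK(p'/p)\log^{M+1}n)$ time.*

**Overview of Algorithm 2.** The algorithm computes $\Theta(\mathcal R(p),C)$ for growing $p$, and reads only the sets that may affect it.

> **Algorithm 2:** COST$(C)$
>
> 1. $\mathcal W:=\mathcal R(p_0)$
> 2. **for** $p:=p_0,2p_0,\dots,1/2$ **do** $\mathcal W:=\mathcal W\cup\mathrm{REPORT}(\mathcal R(2p),C,\,p\,\Theta(\mathcal W,C))$
> 3. **Return** $K\,\Theta(\mathcal W,C)$

**Theorem 4.3.** *With probability at least $1-1/n$, at all times and for all $C$, Algorithm 2 returns $(1\pm\varepsilon)\operatorname{cost}(C)$ in $O(d\varepsilon^{-4}\log^{mk+4}n)$ time.*

To find good centers we need to merge solutions.

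**Theorem 4.4** (Kernels). *For every $\lambda>1$ there is an integer $h$ such that for every $s$ there is an $N$ with the following property, in every dimension $d$. Given solutions $C_1,\dots,C_N$, one can find in $O(d)$ time a set $T\subseteq[N]$ of size $s$ and a solution $C$ such that every set $X$ of $m$ elements satisfies*

$$\tilde D(X,C)\le\lambda\tilde D(X,C_t)\quad\text{for all but at most }h\text{ indices }t\in T.$$

The kernel $C$ may be far from all the $C_t$. For example, when $B$ is large, the points $(B^t,B^{-t})$ have the origin as a kernel with respect to lines.

**Overview of Algorithm 3.** Fix a large constant $L$ and maintained rates $p_0\le p_1\le\dots\le p_L=1$ with $p_l/p_{l-1}=O(n^{1/L})$. Put $\lambda=(1+\eta)^{1/L}$. Take $h$ from Theorem 4.4, then $s>h+1$ with $s/(s-h-1)\le\lambda$, and then $N$. A call SOLVE$(l,\mathcal W)$ finds a solution for $\mathcal R(p_l)\cup\mathcal W$ by merging $N$ solutions from the level below.

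> **Algorithm 3:** SOLVE$(l,\mathcal W)$
>
> 1. **if** $l=0$: apply Lemma 2.4, with factor $(1+\eta)^{1/r}$, to the elements of $\mathcal R(p_0)\cup\mathcal W$. **Return** the $k$-tuple $C$ of candidates that minimizes $\theta=\Theta(\mathcal R(p_0)\cup\mathcal W,C)$, together with $\theta$.
> 2. **for** $t:=1,\dots,N$ **do**
>    - $(C_t,\theta_t):=\mathrm{SOLVE}(l-1,\ \mathcal W\cup\mathcal V_1\cup\dots\cup\mathcal V_{t-1})$
>    - $\mathcal V_t:=\mathrm{REPORT}(\mathcal R(p_l),C_t,\theta_tp_{l-1})$
> 3. Compute a kernel $C$ of $C_1,\dots,C_N$ by Theorem 4.4.
> 4. **Return** $(C,\ \lambda\max_t\theta_t)$

If the family in Line 1 is empty, any solution is returned, with $\theta=0$.

**Theorem 4.5** (Main). *Fix $j\ge0$, $k,m\ge1$, a loss lip, and $\varepsilon,\delta\in(0,1)$. For both (F) and (P), in every dimension $d$, there is a data structure for which the following hold.*

*(i) With probability at least $1-1/n$, after every update it outputs $k$ centers $C$ with $\operatorname{cost}(C)\le(1+\varepsilon)\inf_{C^*}\operatorname{cost}(C^*)$.*

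*(ii) Each insertion or deletion takes $O(dn^\delta)$ expected amortized time.*

## 5 Conclusion and Future Work

Line-sets, flat-sets and projective clustering admit dynamic approximation schemes, although they have no small coresets. It remains open whether the update time can be polylogarithmic in $n$ and polynomial in $1/\varepsilon$. Another question is whether the updates may be chosen by an adaptive adversary.

# A No Coresets for Line-Sets

*Proof of Proposition 1.1.* Let $B=100$. For $i\in[n]$, let $X_i$ consist of the lines $y=B^{i-n}x$ and $y=B^{-i-n}$. For $c_t=(B^{-2t},0)$,

$$\operatorname{dist}(X_i,c_t)\in[1/\sqrt2,\,1]\cdot B^{-n-t}B^{-|i-t|}.$$

Measure the cost of $c_t$ in units of $\operatorname{lip}(B^{-n-t})$. Then $X_t$ contributes between $1/2$ and $1$, and all other sets together contribute at most $2/99$. So the approximate cost of $c_t$ reveals whether $X_t$ belongs to a subfamily.

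In a $\frac12$-coreset, the query $c_i$ bounds the weight of $X_i$ by $4$. If $X_t$ were missing, the coreset's cost at $c_t$ would be at most $8/99<1/4$, which is too small. ∎

The step that fails in [1] is its Lemma 3.3. Take $\operatorname{lip}(x)=x$ and the colored pairs $(B^i,B^{-i})$ on the real line. Two centers at $0$, one per color, with weights $B^{-t}$ and $B^t$, put the $i$th pair at distance $B^{-|i-t|}$. Every pair therefore has sensitivity above $0.9$.

# B Geometric Lemmas

For a flat $F$, let $Q_F$ be the orthogonal projection onto the orthogonal complement of its directions. Then $|\operatorname{dist}(x,F)-\operatorname{dist}(x',F)|\le\|Q_F(x-x')\|$.

## B.1 Pivots

*Proof of Lemma 2.3.* The key of the empty sequence is $0$. Let $\tau=\max_{i\le j+2}\operatorname{dist}(e_i,c)$.

**Case (P).** The key is the distance to the affine hull of $\sigma$. Put $v_i=e_{i+1}-e_1$, and let $w_i$ be the component of $v_i$ orthogonal to $v_1,\dots,v_{i-1}$. By greediness, for $i\le j+1$ and $i'\ge i$, the vector $v_{i'}$ is within $\|w_i\|$ of $\operatorname{span}(v_1,\dots,v_{i-1})$. Hence $\|w_1\|\ge\dots\ge\|w_{j+1}\|$, and all Gram–Schmidt coefficients lie in $[-1,1]$.

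For $i\le j+1$ we have $\|Q_cv_i\|\le2\tau$, so $\|Q_cw_i\|\le2^i\tau$ by induction. Since $\dim c\le j$, any $j+1$ orthonormal vectors $\hat w_i$ satisfy $\sum_i\|Q_c\hat w_i\|^2\ge1$. Therefore

$$\|w_{j+1}\|^2\le\sum_{i\le j+1}\|Q_cw_i\|^2\le(2^{j+2}\tau)^2.$$

It follows that $\operatorname{dist}(e_{j+3},c)\le\tau+\sum_{i\le j}\|Q_cw_i\|+\|w_{j+1}\|\le\alpha\tau$.

**Case (F).** We attach a flat $V_i$ to $(e_1,\dots,e_i)$, starting with $V_1=e_1$. If $V_i$ is a point, the key of $e$ is $\operatorname{dist}(e,V_i)$, and $V_{i+1}=V_i$.

Otherwise fix a basis of the directions of $V_i$. The key of $e$ is the maximum of $\|Q_ev\|$ over the basis vectors $v$. Let $v$ attain this maximum for $e_{i+1}$. If $Q_{e_{i+1}}v\ne0$, each line of direction $v$ in $V_i$ has a unique point nearest to $e_{i+1}$. These points form a hyperplane $V_{i+1}$ of $V_i$. If $Q_{e_{i+1}}v=0$, take any hyperplane of $V_i$ transversal to $v$. In all cases $V_{j+1}$ is a point.

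Let $x_1$ be the projection of $c$ on $V_1$. Obtain $x_{i+1}\in V_{i+1}$ by moving $x_i$ along $v$, or by staying in place if $V_i$ is a point. By greediness, for $i'\ge i+1$,

$$\|Q_{e_{i'}}(x_{i+1}-x_i)\|\le\|Q_{e_{i+1}}(x_{i+1}-x_i)\|\le\operatorname{dist}(e_{i+1},x_i).$$

By induction, $|\operatorname{dist}(e_{i'},x_i)-\operatorname{dist}(e_{i'},c)|\le(2^i-1)\tau$ for $i\le j+1$ and $i'>i$. Greediness also gives $\operatorname{dist}(e_{j+3},x_{j+1})\le\operatorname{dist}(e_{j+2},x_{j+1})\le2^{j+1}\tau$. Hence $\operatorname{dist}(e_{j+3},c)\le2^{j+2}\tau$. ∎

## B.2 Reducing the dimension

Suppose that points $p$ carry radii $\tau(p)\ge0$. Call $j+2$ points *$\Gamma$-dependent* if one of them, $p$, is within $\Gamma\tau(p)$ of the affine hull of the others.

**Lemma B.1.**

*(a) If a $j$-flat passes within $\tau(p)$ of each of $j+2$ points, then they are $(j+2)$-dependent.*

*(b) If every $j+2$ points of a finite set are $\Gamma$-dependent, then the affine hull of some at most $j+1$ of its points passes within $\Gamma\tau(p)$ of each of its points $p$.*

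*Proof.* We may assume positive radii, by adding $\xi>0$ to them and letting $\xi\to0$.

(a) The projections of the points on the flat satisfy an affine dependence with coefficients $\mu_p$. Thus $\|\sum\mu_pp\|\le\sum|\mu_p|\tau(p)$. Choose $p$ maximizing $|\mu_p|\tau(p)$ and divide by $|\mu_p|$.

(b) Assume the set does not lie in a $j$-flat, since otherwise the claim is trivial. Let $\omega(I)$ be the volume of the simplex $I$ divided by $\prod_{p\in I}\tau(p)$. Choose $I$ of size $j+1$ maximizing $\omega$, and let $J=I\cup\{p\}$ with $p\notin\operatorname{aff}I$. For $p'\in J$,

$$\frac{\operatorname{dist}(p',\operatorname{aff}(J\setminus\{p'\}))}{\tau(p')}=\frac{(j+1)\,\omega(J)}{\omega(J\setminus\{p'\})}.$$

This is smallest at $p'=p$, and it is at most $\Gamma$ for some $p'$. ∎

For flats $A_0\subseteq A$ with orthogonal projections $\pi_0$ and $\pi$, write $x^\circ=x-\pi_0x$ and $x^\perp=x-\pi x$. The vector $x^\circ-x^\perp$ is parallel to $A$, so for all points $p,x$,

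$$\|p-\pi x\|^2+\|x^\perp\|^2=\|p-x\|^2+2\langle p^\perp,x^\circ\rangle.\tag{3}$$

**Lemma B.2.** *Let $E$ be a finite nonempty set of elements, $c$ a center and $\gamma\in(0,1)$. There is a flat $A$, spanned by $O(\gamma^{-2})$ elements of $E$, such that*

$$\|p-\pi x\|^2+\|x^\perp\|^2=(1\pm\gamma)\|p-x\|^2\qquad\text{for all }p\in\textstyle\bigcup E\text{ and }x\in c.$$

*Proof.* In case (F), let $A_0$ be the element nearest to $c$. In case (P), obtain $A_0$ from Lemma B.1 with $\tau(p)=\operatorname{dist}(p,c)$. In both cases $p$ and $x$ are within $(j+3)\|p-x\|$ of $A_0$.

The space $G=\operatorname{span}\{x^\circ:x\in c\}$ has dimension at most $j+1$. Put $\xi=\gamma/(2(j+3)^2)$ and start with $A=A_0$. While some $p^\perp$ has a component longer than $\xi\|p^\perp\|$ in $G$, add an element containing $p$ to $A$. The chosen vectors $p^\perp$ are mutually orthogonal, so there are at most $(j+1)/\xi^2$ steps. At the end $2|\langle p^\perp,x^\circ\rangle|\le\gamma\|p-x\|^2$, and (3) applies. ∎

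**Lemma B.3** (Charts). *Let $A$ be a flat of constant dimension and let $\gamma>0$ be a constant. There are $O(1)$ charts with the following properties.*

*(a) A chart consists of a map $q\mapsto c(q)$ from $\mathbb R^D$ to the centers, where $D\le(j+1)\dim A$, and an affine map $T_e:\mathbb R^D\to\mathbb R^d$ for each element $e$. It satisfies $\operatorname{dist}(e,c(q))\le\|T_eq\|$ for all $e,q$.*

*(b) Every center contained in $A$ equals $c(q)$ for some chart and some $q$ with $\|T_eq\|\le(1+\gamma)\operatorname{dist}(e,c(q))$ for all $e$.*

*Proof.* In case (F), let $c(q)=q\in A$, and let $T_eq$ be $q$ minus its projection on $e$.

In case (P), assume $0\in A$. By compactness, there are $O(1)$ subspaces $U\subseteq A$ of dimension at most $j$ such that every center in $A$ is the graph of an affine map $q:U\to A\cap U^\perp$ whose linear part has norm at most $\gamma$. For any affine $q$, let $c(q)$ be its graph. For $e=u+v$ with $u\in U$ and $v\perp U$, put $T_eq=v-q(u)$. Then (a) is clear. Part (b) follows from $\|v-q(u)\|\le\|v-q(u')\|+\gamma\|u-u'\|$ for all $u'\in U$. ∎

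## B.3 Candidates

*Proof of Lemma 2.4.* Let $\gamma$ be small in terms of $\eta$. Enumerate the $\nu^{O(1)}$ possible flats $A$ of Lemma B.2, and their charts. Replace $c$ by $\pi c=c(q)$.

The image of $T_e$ spans at most $D+1$ dimensions. Using a net of directions, $\|T_eq\|$ is therefore the maximum of $O(1)$ functions $|P(q)|$ with $P$ affine, up to a factor $1+\gamma$. Let $\Phi$ be the set of all these $P$. It suffices to list points such that, for every $q$, some listed $q'$ has $|P(q')|\le(1+\gamma)|P(q)|$ for all $P\in\Phi$.

After passing to a quotient, the gradients of $\Phi$ span $\mathbb R^D$. Given $q$, choose $P_1,\dots,P_D\in\Phi$ that maximize $|\det(\nabla P_1,\dots,\nabla P_D)|/\prod_a(|P_a(q)|+\xi)$ for arbitrarily small $\xi>0$. Put $P_0=1$ and write each $P\in\Phi$ as $\sum_{a=0}^D\mu_aP_a$. Cramer's rule gives $|\mu_aP_a(q)|\le|P(q)|$ for $a\ge1$. Hence the largest term $\omega=\max_{a\ge0}|\mu_aP_a(q)|$ is at most $(D+1)|P(q)|$.

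Let $\zeta=\gamma/(2(D+1)^2)$. Join two indices in $\{0,\dots,D\}$ if, for some $P\in\Phi$, their terms are nonzero and within a factor $1/\zeta$ in absolute value. Take any $q'$ with $P_a(q')=(1\pm\zeta)P_a(q)$ for $a$ in the connected component of $0$, and $P_a(q')=0$ for the other $a$.

For a given $P$ with $\omega>0$, all terms of size at least $\zeta\omega$ lie in one component. If it is the component of $0$, then $|P(q')-P(q)|\le D\zeta\omega$. Otherwise, or if $\omega=0$, we have $|P(q')|\le2(D+1)\zeta\omega$. Either way $|P(q')|\le(1+\gamma)|P(q)|$.

To list such a $q'$, enumerate the basis, a spanning tree of the component of $0$, and a function $P$ witnessing each tree edge. These determine each $|P_a(q)|$ in the component up to a factor $\zeta^{-D}$, so $O(1)$ further guesses suffice. ∎

# C Kernels

We say that *every long sequence has a long subsequence* with some property if, for every $s$, there is an $N$ independent of $d$ such that every sequence of length $N$ has such a subsequence of length at least $s$.

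A center $c$ is a *$(\lambda,h)$-kernel* of centers $c_t$ if every element $e$ satisfies $\operatorname{dist}(e,c)\le\lambda\operatorname{dist}(e,c_t)$ for all but at most $h$ indices $t$. This property passes to subsequences.

## C.1 Constant dimension

**Lemma C.1** (after Pór [18]). *Fix $D\ge1$ and $\gamma\in(0,\frac12]$. Every long sequence in $\mathbb R^D$ has a long subsequence $(q_t)$ as follows. Call its first $D$ and last $D$ points anchors, and the rest inner points. Let $V$ be its affine hull and $D'=\dim V$.*

*(a) Any $D'+1$ of its points are affinely independent.*

*(b) The affine functions on $V$ have a basis $\phi_0,\dots,\phi_{D'}$, each vanishing at $D'$ anchors, such that every $P=\sum_a\beta_a\phi_a$ satisfies $|P(q_t)|=(1\pm\gamma)\max_a|\beta_a\phi_a(q_t)|$ at all but at most $D^2$ inner points.*

*Proof.* Color the tuples of each size up to $D+2$ by affine independence. Ramsey's theorem gives (a). If $D'=0$, take $\phi_0=1$. Otherwise let $B=\lceil(D/\gamma)^2\rceil$.

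Fix $0\le a<D'$. In an increasing $(D'+3)$-tuple, let $O$ consist of the first $a$ and the last $D'-1-a$ points, and let $t_1<t_2<t_3<t_4$ index the rest. Let $[t,t']$ be the volume of the simplex $O\cup\{q_t,q_{t'}\}$. We pass to a subsequence in which every tuple satisfies

$$\frac{[t_1,t_3]\,[t_2,t_4]}{[t_1,t_2]\,[t_3,t_4]}\ge B.\tag{4}$$

By Ramsey's theorem, it suffices to find one such tuple in every long sequence. Take $O$ from the two ends of the sequence. In homogeneous coordinates modulo the span of $O$, the other points are pairwise independent vectors in a plane. So $[t,t']=w_tw_{t'}|y_t-y_{t'}|$ for some $w_t>0$ and distinct reals $y_t$.

By the Erdős–Szekeres theorem, some $2B+2$ of the $y_t$ are monotone. On these, the left side of (4) is

$$\frac{|y_{t_3}-y_{t_1}|}{|y_{t_2}-y_{t_1}|}\cdot\frac{|y_{t_4}-y_{t_2}|}{|y_{t_4}-y_{t_3}|},$$

and both factors are at least $1$. The smallest gap has at least $B$ gaps on one side. Its endpoints, with the two extreme points on that side, make one factor at least $B$. We repeat this for every $a$.

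Now let $\phi_a(q)$ be the signed volume spanned by $q$, the first $a$ points and the last $D'-a$ points. By (4), $|\phi_{a+1}/\phi_a|$ grows by a factor of at least $B$ from each inner point to the next. So two nonzero terms $|\beta_a\phi_a|$ and $|\beta_{a'}\phi_{a'}|$ have ratio in $(B^{-1/2},B^{1/2})$ at no more than one inner point. Outside $\binom{D'+1}2\le D^2$ inner points, one term is at least $\sqrt B$ times every other term. This gives the estimate in (b), and also linear independence. ∎

**Corollary C.2.** *Fix $\lambda>1$ and a bound on $\dim A$. Every long sequence of centers contained in a flat $A$ has a long subsequence with a $(\lambda,h)$-kernel, where $h$ depends only on $j$ and that bound.*

*Proof.* By the pigeonhole principle we may assume $c_t=c(q_t)$ in one chart, with $q_t$ as in Lemma B.3(b). Apply Lemma C.1, and write $1=\sum_a\mu_a\phi_a$. For some $a$, a long subsequence of inner points has $|\mu_a\phi_a(q_t)|\ge1/(1+\gamma)$.

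Consider the linear functional that maps $\phi_a$ to $1/\mu_a$ and the other basis functions to $0$. It maps $1$ to $1$, so it is evaluation at a point $q^*\in V$. For every affine $P$ and all but $D^2$ indices of the subsequence,

$$|P(q^*)|=|\beta_a/\mu_a|\le(1+\gamma)|\beta_a\phi_a(q_t)|\le\frac{1+\gamma}{1-\gamma}|P(q_t)|.$$

Take $P(q)$ to be the component of $T_eq$ in the direction of $T_eq^*$. This gives $\operatorname{dist}(e,c(q^*))\le\frac{(1+\gamma)^2}{1-\gamma}\operatorname{dist}(e,c_t)$. Choose $\gamma$ small. ∎

## C.2 Arbitrary dimension

We use the following **projection fact**. For any $\nu$ pairs of a point $p$ and a $j$-flat $F$, some linear map $\Pi:\mathbb R^d\to\mathbb R^{j+1}$ preserves all their distances up to a factor $\Lambda=\Lambda(j,\nu)$ in both directions. Indeed, for a standard Gaussian $\Pi$, the distance from $\Pi p$ to $\Pi F$ is $\operatorname{dist}(p,F)$ times a $\chi$-variable with $j+1-\dim F\ge1$ degrees of freedom. A union bound gives $\Lambda$.

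**Lemma C.3.** *There are $\Gamma$ and $h_0$, depending only on $j$, such that every long sequence of centers has a long subsequence and a $(2j+1)$-flat $A_0$ with the following property. For every element $e$ and all but at most $h_0$ indices $t$, the point of the pair $(e,c_t)$ lies within $\Gamma\operatorname{dist}(e,c_t)$ of $A_0$. That point is $c_t$ in case (F) and $e$ in case (P).*

*Proof.* **Case (F).** Let $D=j+1$ and $h_0=D^2$. Consider a tuple of $D$ anchors, $h_0+1$ inner points and $D$ further anchors. Let $A$ be the affine hull of its anchors. Call the tuple *bad* if some $j$-flat $F$, its witness, has $\operatorname{dist}(c_t,A)>\Gamma\operatorname{dist}(c_t,F)$ at all inner points.

A long subsequence without bad tuples proves the lemma: let its anchors span $A_0$ and keep its inner points. By Ramsey's theorem, it remains to rule out $N_1$ points all of whose tuples are bad. Here $N_1=N_1(j)$ is large enough for Lemma C.1, with $\gamma=\frac12$, to give $h_0+1$ inner points.

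Apply the projection fact to these points, paired with all witnesses and all affine hulls of at most $j+1$ of the points. Then $\Lambda$ depends only on $j$. Apply Lemma C.1 to the images, and consider the resulting tuple and its witness $F$.

If $D'\le j$, the images of the first $j+1$ anchors span all the images. Then every inner $c_t$ lies in $A$, which contradicts badness.

If $D'=j+1$, scale each $\phi_a$ to have a unit gradient. Then $|\phi_a|$ is the distance to the hull of $j+1$ projected anchors. Let $P=\sum\beta_a\phi_a$ have a unit gradient and vanish on $\Pi F$. Some $|\beta_a|$ is at least $1/(j+2)$, so some inner point satisfies

$$\operatorname{dist}(c_t,A)\le\Lambda|\phi_a(\Pi c_t)|\le2(j+2)\Lambda|P(\Pi c_t)|\le2(j+2)\Lambda^2\operatorname{dist}(c_t,F).$$

This is a contradiction for $\Gamma=2(j+2)\Lambda^2$.

**Case (P).** Take $h_0$ from Corollary C.2 for $A=\mathbb R^{j+1}$, and put $H=(j+2)(h_0+1)$. For an index set $T$, let $\tau_T(p)$ be the $(h_0+1)$st smallest of the numbers $\operatorname{dist}(p,c_t)$, $t\in T$. Call $T$ *bad* if some $j+2$ witness points are not $\Gamma$-dependent for the radii $\tau_T$.

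Let $N_1=N_1(j)$ be large enough for Corollary C.2 to give $H$ centers with a $(2,h_0)$-kernel in $\mathbb R^{j+1}$. Suppose all $H$-subsets of some $N_1$ indices are bad. Apply the projection fact to each witness, paired with each of the $N_1$ centers and with the hull of its $j+1$ fellow witnesses.

Some $H$-subset $T$ has a $(2,h_0)$-kernel after projection. This $j$-flat passes within $2\Lambda\tau_T(p)$ of $\Pi p$ for each witness $p$ of $T$. By Lemma B.1(a) and the choice of $\Pi$, the witnesses are $2(j+2)\Lambda^2$-dependent. This is a contradiction for $\Gamma=2(j+2)\Lambda^2$.

Ramsey's theorem now gives a long $T$ without bad $H$-subsets. The radii of any $j+2$ points are determined by at most $H$ indices, so $T$ itself is not bad. By Lemma B.1(b), for every finite set of points there is a $j$-flat within $\Gamma\tau_T(p)$ of each of them. The $j$-flats meeting a fixed closed ball form a compact space, so one flat $A_0$ works for all $p\in\mathbb R^d$. ∎

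*Proof of Theorem 4.4.* We first treat a sequence of single centers. Pass to the subsequence of Lemma C.3, and use the notation of (3). Let $g_{t,0},\dots,g_{t,j}$ be an orthonormal basis of $\operatorname{span}\{x^\circ:x\in c_t\}$, padded with zero vectors.

Let $H$ be a large constant. By Ramsey's theorem we may assume that, for each $a$, all products $\langle g_{t,a},g_{t',a}\rangle$ with $t\ne t'$ lie in one interval $[\mu_a,\mu_a+1/H]$ with $\mu_a\ge-1$. The average of $g_{t,a}$ over any $H$ indices then has squared norm at most $\mu_a+3/H$. Two such averages over disjoint index sets have inner product at least $\mu_a$, and so are at distance at most $\xi=\sqrt{6/H}$.

Obtain $A$ from $A_0$ by adding the directions $g_{t,a}$ of the first $H$ indices, and discard these indices. If a unit vector $w$ is orthogonal to $A$, then $|\langle w,g_{t,a}\rangle|>\xi$ for fewer than $2H$ indices $t$. Otherwise $H$ of them would share a sign, and their average would be farther than $\xi$ from the average of the discarded ones.

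Fix an element $e$. The vectors $p^\perp$, $p\in e$, span at most $j+1$ dimensions. Apply the last bound to an orthonormal basis of this span. For all but $2H(j+1)^2$ indices $t$,

$$|\langle p^\perp,x^\circ\rangle|\le(j+1)\,\xi\,\|p^\perp\|\,\|x^\circ\|\qquad\text{for all }p\in e,\ x\in c_t.$$

Let $(p,x)$ be a closest pair. Outside $h_0$ further indices, both points are within $(\Gamma+1)\|p-x\|$ of $A_0$. By (3),

$$\operatorname{dist}(e,\pi c_t)^2\le\big(1+2(j+1)(\Gamma+1)^2\xi\big)\operatorname{dist}(e,c_t)^2.$$

Given $\lambda'>1$, choose $H$ so that this factor is at most $\lambda'$. Then $\dim A$ is bounded in terms of $j$ and $\lambda'$. Apply Corollary C.2, with factor $\sqrt{\lambda'}$, to the centers $\pi c_t$. We conclude that every long sequence of centers has a long subsequence with a $(\lambda',h_1)$-kernel, where $h_1$ depends only on $j$ and $\lambda'$.

Take $\lambda'=\lambda^{1/r}$, and apply this to the $k$ positions of the solutions in turn. A set $X$ involves $mk$ element–position pairs, so $h=mkh_1$ works.

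It remains to compute $T$ and $C$. Let $V$ be the affine hull of all given centers. Fix a flat $V'\supseteq V$ of dimension $\min\{d,\dim V+(k+1)(j+1)\}$. An isometry fixing $V$ moves the $k$ kernels into $V'$. Any element can then be moved into $V'$ by an isometry fixing $V$ and the kernels. Hence it suffices to choose the kernels, and to test them, inside $V'$. In coordinates on $V'$ this is a first-order formula over the reals of constant size. Quantifier elimination finds a solution in constant time [22]. ∎

# D Algorithms Correctness

## D.1 Correctness of Algorithm 1

**Lemma D.1.** *Line 2 of Algorithm 1 can be implemented with at most $(1+\log_2b)^M$ probes.*

*Proof.* We define a procedure SEARCH$_i$ on dyadic boxes whose first $i$ sides equal $[b]$. It either covers all live sets in the box, or returns a probed leader in the box whose color exceeds $i$. Then SEARCH$_M$ on $[b]^M$ covers everything.

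SEARCH$_0$ probes and returns the head of the box's list, if there is one. The head is a leader.

For $i\ge1$, keep a dyadic interval $I$, initially $[b]$, such that all live sets of the box with $\operatorname{blk}_i\notin I$ are covered. While $|I|>1$, call SEARCH$_{i-1}$ with the $i$th side restricted to the upper half of $I$.

- If the call covers that box, replace $I$ by its lower half.
- If it returns a leader of color $i$, this leader covers the lower half. Replace $I$ by its upper half.
- If it returns a leader of a larger color, return that leader.

When $|I|=1$, make one last call on $I$. A leader of color $i$ now covers all of it. So SEARCH$_i$ makes at most $1+\log_2b$ calls. ∎

*Proof of Lemma 3.1.* Let $\tau$ be the largest probed distance. At a visited internal node, every live set is covered by some $Y_i$, so it belongs to a visited child. Hence every live $X$ reaches a visited leaf.

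Either $X$ is probed there, or the leaf has a sequence $\sigma_i$ of length $j+2$. Each member of $\sigma_i$ is $e_i(Y)$ for a set $Y$ that was probed and had color $i$. So it is within $\tau$ of $c_i$. By (1) and Lemma 2.3, $\operatorname{dist}(X,C)\le\alpha\tau$.

**Running time.** Take $b=\Theta(n^{\delta'})$ for a small constant $\delta'$. A root-to-leaf path has at most $\lceil\log_bn\rceil$ block edges and $M(j+2)$ pivot edges. Thus the depth is constant, a query visits $O(1)$ nodes, and Lemma D.1 gives the query time.

A node's permutation is independent of its family and of the deletion order. List the sets of a cell in deletion order, with undeleted sets last. The $t$th set from the end is ever a leader only if it precedes the $t-1$ later sets in the permutation, which has probability $1/t$. So a cell has $O(\log n)$ leaders in expectation.

The block children of a node have total size $M|\mathcal F|$. All pivot children ever built for it have expected total size $O(|\mathcal F|b^M\log n)$. Hence all nodes ever built have expected total size $O(\nu(b^M\log n)^{M(j+2)})$. A node spends $O(d+b^M\log n)$ expected time per set. Choose $\delta'$ small enough. ∎

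*Proof of Corollary 3.2.* Number the sets by insertion time. Whenever a dyadic interval of numbers is completed, build the tree of Lemma 3.1 on its live sets, and keep it. Each set lies in $O(\log n)$ trees, a factor absorbed by decreasing $\delta$.

To report, start from the $O(\log n)$ maximal completed intervals. At each interval call FAR. Stop if there is no live set, or if the returned $Y$ has $\tilde D(Y,C)\le\tau/\alpha^r$. In these cases the interval has nothing to report. Otherwise continue in both halves, and test singletons directly. Every interval in which we continue contains one of the $\nu$ sets, so there are $O((1+\nu)\log n)$ calls. ∎

## D.2 Correctness of Algorithm 2

*Proof of Lemma 4.1.* Fix a time, and let $\gamma$ be a small constant multiple of $\eta$. For each center $c\in C$, apply Lemma B.2 to all elements of $\mathcal S$. Embed the span of $\{x^\perp:x\in c\}$ isometrically in $j+1$ new coordinates. Replace $c$ by the flat $\{(\pi x,x^\perp):x\in c\}\subseteq A\times\mathbb R^{j+1}$, and give the elements zeros in the new coordinates. Every squared element–center distance changes by a factor $1\pm\gamma$.

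There are $n^{O(\gamma^{-2})}$ choices for the $k$ flats $A$. For each choice, the new squared distances are constant-degree polynomials in $O(\gamma^{-2})$ variables, namely a base point and an orthonormal frame per center. Any $\nu$ polynomials of constant degree in $v$ variables have $(O(\nu))^v$ sign patterns [22]. So the new distances sort $\mathcal S$ in one of $n^{O(\gamma^{-2})}$ orders.

Consequently $y$ lies between $(1-O(\gamma))\tilde y$ and $(1+O(\gamma))\tilde y$, where $\tilde y$ is monotone along one of these orders. Since $Z$ is monotone, it suffices to prove (2), with $O(\gamma)$ in place of $\eta$, for all vectors that are monotone along one of the orders.

An entry $y_X\ge1/\gamma$ contributes $(1\pm\gamma)y_X$ to $Z$ deterministically. Round the other entries down, and also up, to $\{0\}\cup\{(1+\gamma)^i/n:i\ge0\}$. This changes their sum by at most $\gamma\|y\|_1+1$. A rounded vector is determined by the order and $O(\gamma^{-1}\log(n/\gamma))$ breakpoints. So there are $\exp(O(\gamma^{-2}\log^2n))$ rounded vectors.

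For each of them, $Z$ is a sum of independent $0/1$ variables, with some mean $\mu$. Bernstein's inequality gives

$$\Pr\big[|Z-\mu|>\gamma(\mu+K)\big]\le2e^{-\gamma^2K/3}.$$

A union bound over the rounded vectors and the at most $2n$ times completes the proof. ∎

Applying (2) to the loss $\operatorname{lip}/\theta$ gives

$$Z_{\mathcal S}(C,\theta)\le(1+\eta)K\ \Longrightarrow\ \operatorname{cost}(C)\le(1+4\eta)K\theta,\tag{5}$$

$$K\,\Theta(\mathcal S,C)\le(1+4\eta)\operatorname{cost}(C).\tag{6}$$

For (6), take $\theta=\frac{1+\eta}{1-\eta}\operatorname{cost}(C)/K$. Both statements also hold when $\theta=0$, because $Z_{\mathcal S}(C,0)$ is zero if the cost is zero and infinite otherwise. The constant loss $p_0$ gives $|\mathcal R(p_0)|=O(K)$.

*Proof of Lemma 4.2.* If $X\notin\mathcal R(p)$ and $z_X(C,\theta)>0$, then $\tilde D(X,C)>\theta u_X\ge\theta p$. This proves the first claim.

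Let $y_X=\min\{\tilde D(X,C)/\theta,\,p\}$. For $\theta=0$, read this as $p$ if $\tilde D(X,C)>0$ and as $0$ otherwise. This vector and its positive multiples come from losses. Now $Z(y)$ counts the sets of $\mathcal R(p)$ with $z_X(C,\theta)>0$. So $Z(y)\le2K$, and (2) gives $\|y\|_1\le3K$.

Put $y'=(\alpha^rp'/p)\,y$. Every $X\in\mathcal R(p')$ with $\tilde D(X,C)>\theta p/\alpha^r$ has $y'_X\ge p'>u_X$. By (2), there are at most $Z(y')=O(Kp'/p)$ such sets. Apply Corollary 3.2. ∎

*Proof of Theorem 4.3.* Assume (2). We claim that at rate $p$ we have $\mathcal W\subseteq\mathcal R(p)$, and $z_X(C,\Theta(\mathcal W,C))=0$ for all $X\in\mathcal R(p)\setminus\mathcal W$. This holds initially. It is preserved by Lemma 4.2, since enlarging $\mathcal W$ cannot decrease $\Theta$.

At the end $\Theta(\mathcal W,C)=\Theta(\mathcal S,C)$, so (5) and (6) give the accuracy. Each of the $O(\log n)$ rounds takes $O(dK\log^{M+1}n)$ time. ∎

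## D.3 Correctness of Algorithm 3

*Proof of Theorem 4.5.* After every update, output the solution of SOLVE$(L,\emptyset)$. Assume (2), fix any solution $C^*$, and let $\theta^*=(1+\eta)\Theta(\mathcal S,C^*)$. We prove by induction on $l$ that, for every $\mathcal W\subseteq\mathcal S$, the output of SOLVE$(l,\mathcal W)$ satisfies

$$\theta\le\lambda^l\theta^*\qquad\text{and}\qquad Z_{\mathcal R(p_l)\cup\mathcal W}(C,\theta)\le\lambda^lK.\tag{7}$$

For $l=0$, some tuple $C'$ of candidates has $\tilde D(X,C')\le(1+\eta)\tilde D(X,C^*)$ on $\mathcal R(p_0)\cup\mathcal W$. This gives (7).

For $l\ge1$, the bound on $\theta$ is immediate. Let

$$\mathcal U_t=\mathcal R(p_{l-1})\cup\mathcal W\cup\mathcal V_1\cup\dots\cup\mathcal V_{t-1}.$$

By induction, $Z_{\mathcal U_t}(C_t,\theta_t)\le\lambda^{l-1}K\le2K$.

Fix $X\in\mathcal R(p_l)\cup\mathcal W$. Say that $t$ *neglects* $X$ if $X\notin\mathcal U_t$ and $z_X(C_t,\theta_t)>0$. By Lemma 4.2 this implies $X\in\mathcal V_t$, so at most one $t$ neglects $X$.

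Let $T$ be the index set from Theorem 4.4. Since $\theta\ge\lambda\theta_t$, we have $z_X(C,\theta)\le z_X(C_t,\theta_t)$ for all but at most $h$ indices $t\in T$. Therefore

$$(s-h-1)\,z_X(C,\theta)\le\sum_{t\in T:\ X\in\mathcal U_t}z_X(C_t,\theta_t).$$

Summing over $X$ gives $Z_{\mathcal R(p_l)\cup\mathcal W}(C,\theta)\le\frac{s}{s-h-1}\lambda^{l-1}K\le\lambda^lK$. This proves (7).

For $l=L$, combining (5), (6) and (7) proves Claim (i):

$$\operatorname{cost}(C)\le(1+4\eta)^2(1+\eta)^2\operatorname{cost}(C^*)\le(1+\varepsilon)\operatorname{cost}(C^*).$$

**Running time.** The recursion makes $O(N^L)=O(1)$ calls. By Lemma 4.2, every family $\mathcal W$ in it has size $O(Kn^{1/L})$, and every report takes $O(dKn^{1/L}\log^{M+1}n)$ time. Every kernel takes $O(d)$ time. A call with $l=0$ takes $O(d(Kn^{1/L})^{kc_0+2})$ time.

The exponent $c_0$ depends only on $j$, $r$ and $\varepsilon$, and not on $L$. So for $L>(kc_0+2)/\delta$ the whole computation takes $O(dn^\delta)$ time. We abort it if it exceeds this bound, which can happen only when (2) fails. Finally, maintaining the $O(\log n)$ families $\mathcal R(p)$ takes $O(dn^\delta)$ expected amortized time, by Corollary 3.2 with $\delta/2$. This proves Claim (ii). ∎
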